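# On the Price of Temperature for the Exponentially Weighted Aggregate with the Laplace Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction loss of the Exponentially Weighted Aggregate (EWA) with the Laplace prior in regression with fixed design. Dalalyan, Grappin and Paris proved that it satisfies the sharp oracle inequality of the lasso up to a remainder $2p\tau$, where $p$ is the dimension and $\tau$ the temperature. We prove, for every design, a sharp oracle inequality whose remainder is of the order of the variance of a ridge regression, at all temperatures up to that of the Bayesian lasso. A matching lower bound on the variance holds for every design and every regression vector. For regular designs of rank $k$, the EWA attains the sparse rate $\sigma^2s\log(ep/s)/n$ if and only if $\tau=O(\lambda^2\sqrt{ks\log(ep/s)}/p)$, whereas the earlier bound required $\tau=O(\lambda^2s/p)$. Our oracle may also contain a dense component. As a result, the EWA can outperform the optimally tuned lasso by a power of $p$.

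*MSC:* 62J05, 62J07. *Keywords:* sparsity, Bayesian lasso, oracle inequality, exponential weights, ridge regression.

## 1. Introduction

We consider the linear model
$$y=X\beta^\star+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_n),$$
where $X$ is a deterministic $n\times p$ matrix. Throughout the paper, the columns of $X$ have Euclidean norm at most $\sqrt n$. Estimators are compared through the prediction loss $\ell_n(\beta,\beta^\star)=\frac1n\|X(\beta-\beta^\star)\|_2^2$. Given $\lambda>0$ and a temperature $\tau>0$, the EWA with the Laplace prior is
$$\hat\beta^{\rm EWA}=\int_{\mathbb R^p}\beta\,\hat\pi_n(\beta)\,d\beta,\qquad \hat\pi_n(\beta)\propto\exp\Big\{-\frac1\tau\Big(\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1\Big)\Big\}.$$
The limit $\tau\to0$ corresponds to the lasso, and the choice $\tau=\sigma^2/n$ to the posterior mean of the Bayesian lasso (Park and Casella, 2008).

The main theorem of Dalalyan, Grappin and Paris (2018, Theorem 1) states that if $\lambda\ge2\sigma(\frac2n\log(p/\delta))^{1/2}$, then with probability at least $1-\delta$,
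$$\ell_n(\hat\beta^{\rm EWA},\beta^\star)\le\inf_{\bar\beta,J}\Big\{\ell_n(\bar\beta,\beta^\star)+4\lambda\|\bar\beta_{J^c}\|_1+\frac{9\lambda^2|J|}{4\kappa_J(\Sigma)}\Big\}+2p\tau. \tag{1}$$
Here $\kappa_J(\Sigma)$ is the compatibility factor of $\Sigma=X^\top X/n$. The infimum is the familiar bound for the lasso (Koltchinskii et al., 2011; Sun and Zhang, 2012; Dalalyan et al., 2017). Luu et al. (2020) extended (1) to general losses and penalties, with a remainder that is still proportional to $p\tau$. For the lasso itself, Bellec et al. (2018) showed that $\log p$ can be replaced by $\log(ep/s)$ when $\beta^\star$ is $s$-sparse.

For an $s$-sparse vector, (1) guarantees the accuracy of the lasso only if $\tau=O(\lambda^2s/p)$. On the negative side, Castillo et al. (2015) proved that the posterior is suboptimal at $\tau=\sigma^2/n$. This leaves three questions.

- **Q1.** For a given design, what does a positive temperature really cost?
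- **Q2.** What is the largest temperature at which the EWA keeps the sparse rate?
- **Q3.** The right-hand side of (1) is smallest at $\tau=0$. Can a positive temperature improve the rate?

We answer these questions by showing that the temperature acts as an additional ridge component, with penalty of order $\lambda^2/\tau$. The term $p\tau$ in (1) comes from an integration by parts that charges $\tau$ to each coordinate. We work instead with the one-dimensional marginals of $\hat\pi_n$. Each of them is a tilted Laplace law, perturbed by a convex function whose curvature is bounded by a ridge leverage score. For $\tau\le\lambda^2$, a coordinate is then charged only a multiple of $\tau$ times its *squared* leverage score.

Two other lines of work are related to ours. Chernozhukov et al. (2017) introduced the lava estimator, which explicitly adds a ridge component to a lasso component. Sparse-plus-dense signals and ridge-transformed designs come from their paper. We show that the EWA enjoys guarantees of this kind although it is not built that way. Next, Michoel (2018) approximated the Bayesian lasso by stationary phase and obtained a logarithmic barrier, whose derivative is the function $F$ of Section 7.2. General mean-field approximations were studied by Mukherjee and Sen (2022) and Lacker et al. (2024). To our knowledge, these works give no oracle inequality for the EWA, and we do not use their results.

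Section 2 fixes the notation and Section 3 states the oracle inequality. Section 4 contains lower bounds, and Section 5 determines the critical temperature. Conclusions are drawn in Section 6, and the proofs are gathered in Section 7.

## 2. Notation

We write $[p]=\{1,\dots,p\}$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the positive semidefinite order. Let $k$ be the rank of $X$, and let $\mu_1\ge\dots\ge\mu_k>0$ be the nonzero eigenvalues of $\Sigma$. Their sum is at most $p$. We set
$$A=X/\sqrt n=(a_1,\dots,a_p),\qquad\theta=\tau/\lambda^2,\qquad\nu=\theta/(1+\theta).$$
For $\alpha>0$, let $M_\alpha=\alpha AA^\top(I_n+\alpha AA^\top)^{-1}$ be the hat matrix of ridge regression. Our bounds involve $M=M_{2\theta}$ and the effective dimension
$$d_\tau=\|M\|_F^2=\sum_{i=1}^k\Big(\frac{2\tau\mu_i}{\lambda^2+2\tau\mu_i}\Big)^2\le\min\Big\{k,\ \frac{p\tau}{2\lambda^2},\ \frac{4\tau^2\|\Sigma\|_F^2}{\lambda^4}\Big\}. \tag{2}$$
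We also put
$$d'_\tau=\min\{504(1+2\theta)^2d_\tau,\ 5p\},\qquad\Sigma_\tau=\Sigma(I_p+10\theta\Sigma)^{-1}.$$

For a positive semidefinite matrix $\Omega$, a set $J\subset[p]$ and $s\in[p]$, define
$$\kappa_J(\Omega)=\inf_{\|u_{J^c}\|_1<3\|u_J\|_1}\frac{9|J|\,u^\top\Omega u}{(3\|u_J\|_1-\|u_{J^c}\|_1)^2},\qquad\bar\kappa_s(\Omega)=\inf_{0<\|u\|_1\le8\sqrt s\|u\|_2}\frac{u^\top\Omega u}{\|u\|_2^2}.$$
The ratio $|J|/\kappa_J$ is zero when $J=\varnothing$. The quantity $\kappa_J(\Sigma)$ is the factor $\kappa_{J,3}$ of Dalalyan et al. (2018), and $\bar\kappa_s$ is a restricted eigenvalue of the type used by Bellec et al. (2018). Replacing $\Sigma$ by $\Sigma_\tau$ has a controlled effect, as we check in Section 7.4:
$$\frac{|J|}{\kappa_J(\Sigma_\tau)}\le\frac{|J|}{\kappa_J(\Sigma)}+10\theta\min\Big\{p,\ \frac{\mu_1|J|}{\kappa_J(\Sigma)}\Big\}. \tag{3}$$

## 3. Risk bound for the EWA with the Laplace prior

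Our main result holds for every design and every temperature.

**Theorem 1.** *Let $\tau>0$, $\delta\in(0,1/3)$ and*
$$R_\tau=\frac{\sigma^2}n\big(16d_\tau+56\|M\|\log(1/\delta)\big)+\tau d'_\tau.$$

*(i) If $\lambda\ge2\sigma(\frac2n\log(p/\delta))^{1/2}$, then with probability at least $1-3\delta$,*
$$\ell_n(\hat\beta^{\rm EWA},\beta^\star)\le\inf_{\substack{\bar\beta,\gamma\in\mathbb R^p\\J\subset[p]}}\Big\{\ell_n(\bar\beta+\gamma,\beta^\star)+\frac{\lambda^2}\tau\|\gamma\|_2^2+4\lambda\|\bar\beta_{J^c}\|_1+\frac{9\lambda^2|J|}{4\kappa_J(\Sigma_\tau)}\Big\}+R_\tau. \tag{4}$$

*(ii) Let $s\in[p]$ and assume only that $\lambda\ge2\sigma(\frac2n\log(p/(s\delta)))^{1/2}$. Then the same conclusion holds with the infimum restricted to $|J|\le s$ and the last term in braces replaced by $16\lambda^2s/\bar\kappa_s(\Sigma_\tau)$.*

Up to numerical constants, Theorem 1 contains (1). Indeed, (2) and $\|M\|\le2\theta p$ give $R_\tau\le20p\tau$. Taking $\gamma=0$ and using (3), we recover (1) with $43p\tau$ and $3\delta$ in place of $2p\tau$ and $\delta$.

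The new bound can be much smaller. For $\tau\le\sigma^2/n$ we have $\theta\le1/8$, and therefore
$$R_\tau\le\frac{C\sigma^2}n\big(d_\tau+\log(1/\delta)\big)\le\frac{C\sigma^2}n\Big(\frac{4\tau^2\|\Sigma\|_F^2}{\lambda^4}+\log(1/\delta)\Big)$$
for a numerical constant $C$. The dependence on $\tau$ is now quadratic. For example, take $\Sigma=I_p$ and $\tau=\lambda^2/\sqrt p\le\sigma^2/n$. The remainder of (1) is $2\lambda^2\sqrt p$. In contrast, $R_\tau=O(\sigma^2\log(1/\delta)/n)$, and the compatibility factor changes only by a factor $1+10/\sqrt p$.

The vector $\gamma$ in (4) lets the oracle absorb a dense part of the signal, at a cost that *decreases* with $\tau$. This gives a positive answer to Q3.

**Proposition 1.** *Let $n=p+1$, $a_j=(e_j+e_n)/\sqrt2$ and $\beta_j^\star=\sigma n^{-1/2}p^{-3/4}$ for $j\in[p]$. Take $\lambda=4\sigma(\log(p)/n)^{1/2}$ and $\tau=\lambda^2/\sqrt p$. There are numerical constants $c,C>0$ such that, with probability tending to one as $p\to\infty$,*
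$$\ell_n(\hat\beta^{\rm EWA},\beta^\star)\le\frac{C\sigma^2\log p}n,\qquad\inf_{\lambda'\ge0}\ell_n\big(\hat\beta^{\rm lasso}(\lambda'),\beta^\star\big)\ge\frac{c\,\sigma^2p^{1/4}}{n\sqrt{\log p}}.$$

In particular, Theorem 1 cannot be obtained by adding a remainder term to a risk bound for the lasso, however accurate that bound may be.

## 4. Lower bounds

The temperature increases the right-hand side of (4) in two places, namely through $d_\tau$ and through $\Sigma_\tau$. Neither can be removed. The first cost is paid in every regression problem.

**Theorem 2.** *For every design, every $\beta^\star\in\mathbb R^p$ and all $\lambda,\tau>0$,*
$$\mathbb E\,\ell_n(\hat\beta^{\rm EWA},\beta^\star)\ge\frac1n\mathbb E\big\|X(\hat\beta^{\rm EWA}-\mathbb E\hat\beta^{\rm EWA})\big\|_2^2\ge\frac{\sigma^2}n\|M_\nu\|_F^2\ge\frac{\sigma^2d_\tau}{4n(1+\theta)^2}.$$

Thus the term $\sigma^2d_\tau/n$ in Theorem 1 has the right order for each individual design, along the whole path from the lasso to the Bayesian lasso. The second cost is paid for some correlated designs, even when $d_\tau$ is bounded.

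**Proposition 2.** *Let $n\ge3$, $p=2N+1$ with $N\ge1000$, and $4\lambda^2/N\le\tau\le\lambda^2$. There are a design of rank three, with columns of norm $\sqrt n$ and $\kappa_{\{1\}}(\Sigma)\ge9/16$, and a vector $\beta^\star$ supported on $\{1\}$, such that*
$$\mathbb P\big(\ell_n(\hat\beta^{\rm EWA},\beta^\star)\ge2^{-18}p\tau\big)\ge1-e^{-n\lambda^2/(8\sigma^2)}.$$

In this example $d_\tau\le3$ and the infimum in (1) is at most $4\lambda^2$. Hence $\Sigma_\tau$ cannot be replaced by $\Sigma$ in (4). The example also shows that the order $p\tau$ in (1) is attained in the worst case, so any improvement of that order has to depend on the design.

## 5. The critical temperature in the sparsity scenario

When $\beta^\star$ is sparse, we can describe the error itself: it is close to the ridge fit of the noise. Let $\Gamma_\tau=(1+2\theta\mu_1)/(1+2\theta\mu_k)$ and $L_s=\log(ep/s)$.

**Theorem 3.** *Assume that $\|\beta^\star\|_0\le s$ with $s\in[p]$, that $\lambda\ge2\sigma(2L_s/n)^{1/2}$ and that $\tau\le\sigma^2/n$. Then, for a numerical constant $C$,*
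$$\frac1n\mathbb E\big\|X(\hat\beta^{\rm EWA}-\beta^\star)-M\xi\big\|_2^2\le C\Big\{\frac{\Gamma_\tau\lambda^2s}{\bar\kappa_s(\Sigma)}+\Big(\tau+\frac{\sigma^2}{nL_s^2}\Big)d_\tau\Big\}.$$

We call the design *regular* with constant $c_0$ if
$$\bar\kappa_s(\Sigma)\ge1/c_0\qquad\text{and}\qquad1+\mu_1\le c_0(1+\mu_k).$$
Orthonormal designs are regular. So are designs with independent $\mathcal N(0,1/2)$ entries, with probability tending to one, provided that $sL_s=o(n)$. This follows from Bellec et al. (2018, Section 8) and the usual bounds on the extreme singular values of Gaussian matrices.

**Corollary 1.** *Let the design be regular and let $\lambda=2\sigma(2L_s/n)^{1/2}$. For all $\tau\le\sigma^2/n$,*
$$\sup_{\|\beta^\star\|_0\le s}\mathbb E\,\ell_n(\hat\beta^{\rm EWA},\beta^\star)\asymp\frac{\sigma^2}n\Big(sL_s+\min\Big\{k,\ \frac{p^2\tau^2}{k\lambda^4}\Big\}\Big), \tag{5}$$
*with constants depending only on $c_0$. Consider now a sequence of such problems with $c_0$ fixed and $sL_s=o(k)$, and set*
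$$\tau^*=\frac{\lambda^2\sqrt{ksL_s}}p.$$

*(i) For any sequence of temperatures, the supremum in (5) is $O(\sigma^2sL_s/n)$ if and only if $\tau=O(\tau^*)$.*

*(ii) If $\tau/\tau^*\to\infty$ and $\tau=o(\sigma^2/n)$, then $\mathbb E\,\ell_n(\hat\beta^{\rm EWA},\beta^\star)=(1+o(1))\,\sigma^2d_\tau/n$, uniformly over $s$-sparse vectors $\beta^\star$.*

This answers Q2. The critical temperature exceeds the value $\lambda^2s/p$ allowed by (1) by the factor $(kL_s/s)^{1/2}$.

## 6. Conclusions

We have replaced the remainder $2p\tau$ in the oracle inequality for the EWA by design-dependent quantities, and we have shown that these quantities are necessary. For regular designs, this determines the range of rate-optimal temperatures. The enlarged oracle shows that averaging can also achieve a better rate than minimisation.

We have not optimised the numerical constants in Theorem 1, and we do not claim that the term $\tau d'_\tau$ is sharp when $\tau$ is much larger than $\sigma^2/n$. Our argument uses the product form of the prior. It therefore does not cover the nuclear-norm prior, which Dalalyan et al. (2018) also treat.

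## 7. Proofs

We use two classical results.

- *Prékopa's theorem* (Prékopa, 1973). Marginals of log-concave functions are log-concave.
- *Gaussian Poincaré and concentration inequalities* (Boucheron et al., 2013, Theorems 3.20 and 5.6). Let $\zeta\sim\mathcal N(0,\varepsilon^2I_n)$. A Lipschitz map $h$ satisfies $\mathbb E\|h-\mathbb Eh\|_2^2\le\varepsilon^2\mathbb E\|\nabla h\|_F^2$. If $h$ is real-valued and $L$-Lipschitz, then $h\le\mathbb Eh+\varepsilon L\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$.

We also use the fact that $0\preceq B\preceq B'$ implies $\|B\|_F\le\|B'\|_F$.

It is convenient to rescale the problem. Set
$$f=A\beta^\star/\lambda,\qquad\zeta=\xi/(\lambda\sqrt n),\qquad z=f+\zeta,\qquad\varepsilon^2=\sigma^2/(n\lambda^2),$$
so that $\zeta\sim\mathcal N(0,\varepsilon^2I_n)$. Under $\hat\pi_n$, the vector $u=\lambda\beta/\tau$ has density
$$\pi(u)\propto e^{-\|u\|_1-Q(u)},\qquad Q(u)=\frac1{2\theta}\|z-\theta Au\|_2^2.$$
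Let $m=E_\pi u$, $q=E_\pi\operatorname{sign}(u)\in(-1,1)^p$ and $\Delta=\theta Am-f$. Then $\ell_n(\hat\beta^{\rm EWA},\beta^\star)=\lambda^2\|\Delta\|_2^2$. The density $\pi$ is locally Lipschitz and decays exponentially, which justifies the integrations by parts below. In particular, $\psi(u)=\operatorname{sign}(u)+\nabla Q(u)$ has mean zero under $\pi$, that is,
$$q=A^\top(\zeta-\Delta). \tag{6}$$

### 7.1. Marginals of the pseudo-posterior

The Jacobian of $z\mapsto\theta Am$ is $H(z)=\theta A\operatorname{Cov}_\pi(u)A^\top$. Let $A_{-j}$ be the matrix $A$ without its $j$-th column, and define
$$\rho_j=\theta\,a_j^\top(I_n+\nu A_{-j}A_{-j}^\top)^{-1}a_j.$$

**Lemma 1.** *For every $z\in\mathbb R^n$, we have $M_\nu\preceq H(z)\preceq I_n$. The density of $u_j$ is proportional to $e^{-|x|-\phi_j(x)}$, where $\phi_j$ is smooth and $0\le\phi_j''\le\rho_j$. Moreover, $\sum_j\rho_j^2\le(1+2\theta)^2d_\tau$.*

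*Proof.* The function $\Phi(z)=-\log\int e^{-\|u\|_1-Q(u)}du$ is smooth, and it is convex by Prékopa's theorem. Its Hessian is $(I_n-H)/\theta$, so $0\preceq H\preceq I_n$. Let $\Phi_{-j}$ and $H_{-j}$ be the same objects for the design $A_{-j}$. Then $\phi_j(x)=\Phi_{-j}(z-\theta xa_j)$, whence
$$\phi_j''(x)=\theta\,a_j^\top\big(I_n-H_{-j}(z-\theta xa_j)\big)a_j\in[0,\theta]. \tag{7}$$

The lower bound on $H$ is a Cramér–Rao inequality. Integration by parts gives
$$E_\pi[\psi u^\top]=I_p,\qquad E_\pi[\psi\nabla Q^\top]=\theta\Sigma,\qquad E_\pi[\psi_j\operatorname{sign}(u_l)]=0\quad(l\ne j).$$
Since $E_\pi[\psi_j\mid u_j]=\operatorname{sign}(u_j)+\phi_j'(u_j)$, one more integration by parts and (7) yield
$$E_\pi[\psi_j\operatorname{sign}(u_j)]=1+E_\pi[\phi_j'(u_j)\operatorname{sign}(u_j)]=1+E_\pi[\phi_j''(u_j)-\phi_j'(u_j)^2]\le1+\theta.$$
Hence $E_\pi[\psi\psi^\top]\preceq\mathcal I:=(1+\theta)I_p+\theta\Sigma$. Expanding the inequality $\operatorname{Cov}_\pi(u-\mathcal I^{-1}\psi)\succeq0$ gives $\operatorname{Cov}_\pi(u)\succeq\mathcal I^{-1}$. Therefore $H\succeq\theta A\mathcal I^{-1}A^\top=M_\nu$.

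This lower bound holds for every design and every $z$. Applying it to $H_{-j}$ in (7), we get $\phi_j''\le\rho_j$. Finally, the Sherman–Morrison formula and $\|a_j\|_2\le1$ give
$$\rho_j\le\theta(1+\nu)\,a_j^\top(I_n+\nu AA^\top)^{-1}a_j=(1+2\theta)\big[\nu\Sigma(I_p+\nu\Sigma)^{-1}\big]_{jj}.$$
The squared diagonal entries of the last matrix sum to at most $\|M_\nu\|_F^2\le d_\tau$. ∎

### 7.2. A one-dimensional inequality

For $|t|<1$, let
$$F(t)=\frac1{1-t}-\frac1{1+t}.$$
The tilted Laplace density proportional to $e^{-|x|+tx}$ has mean $F(t)$ and mean sign $t$. The function $F$ is odd, $F'\ge2$ everywhere, and $F'\le40/9$ on $[-\frac12,\frac12]$. The next lemma shows that the relation between the mean and the mean sign is stable under convex perturbations.

**Lemma 2.** *Let $U$ have density proportional to $e^{-|x|-\phi(x)}$, with $0\le\phi''\le\rho$. Put $m=EU$ and $q=E\operatorname{sign}(U)$.*

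*(a) We have $qm\ge|m|-1$ and $2|q|\le|m|+28\rho$.*

*(b) If $|t|\le\frac12$, $|\omega|\le\frac12$ and $x=t+\omega-q$, then*
$$2x\,(m-F(t))\le9\omega^2-2x^2+\min\{504\rho^2,5\}.$$

*Proof.* Let $\tilde q=\max\{q,-2/3\}$. We first show that
$$m\le F(\tilde q)+\min\{28\rho,\ 5/2\}. \tag{8}$$
Integration by parts gives $E\phi'(U)=-q$ and, for Lipschitz $g$,
$$E[(\operatorname{sign}(U)-q)g(U)]+\operatorname{Cov}(\phi'(U),g(U))=Eg'(U).$$
Let $U_\pm$ be the positive and negative parts of $U$, and let $m_\pm=EU_\pm$. Recall that two nondecreasing functions of $U$ have nonnegative covariance. The choices $g(U)=U_+$ and $g(U)=-U_-$ give
$$m_+\le\frac{1+q}{2(1-q)},\qquad(1+q)m_-+c=\frac{1-q}2,\qquad c:=\operatorname{Cov}(\phi'(U),-U_-)\ge0. \tag{9}$$
In particular $m_+m_-\le1/4$. Since $\rho x-\phi'(x)$ is nondecreasing,
$$c\le\rho\operatorname{Cov}(U,-U_-)=\rho(\operatorname{Var}U_-+m_+m_-)\le\rho(\operatorname{Var}U_-+1/4).$$
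Thus $3c\le28\rho$ whenever $\operatorname{Var}U_-\le9$.

The function $S(x)=P(U<-x)$ is log-concave, so $S(0)S(x+x')\le S(x)S(x')$ for $x,x'\ge0$. Integrating over $x$ and $x'$ gives the classical moment bound
$$EU_-^2\le4m_-^2/(1-q). \tag{10}$$

Suppose that $q\ge-2/3$. By (9) and (10), $\operatorname{Var}U_-\le6m_--m_-^2\le9$. Since $F(q)=\frac{1+q}{2(1-q)}-\frac{1-q}{2(1+q)}$, relation (9) gives $m\le F(q)+c/(1+q)$. The last term is at most $3c\le28\rho$, and it is also at most $\frac{1-q}{2(1+q)}\le5/2$.

Suppose now that $q<-2/3$. Then $m_+\le1/10=F(-2/3)+5/2$, so $m\le F(\tilde q)+5/2-m_-$. This proves (8) if $m_-\ge5/2$. Otherwise, (10) gives $\operatorname{Var}U_-\le\frac75m_-^2\le9$, and (9) gives $m_-/3+c\ge5/6$. Hence $5/2-m_-\le3c\le28\rho$, and (8) follows.

(a) The assumptions are invariant under $U\mapsto-U$. If $m\ge0$, then $(1-q)m\le1$ by (9). If $q\le0$, then $F(\tilde q)\le2q$, and (8) gives $2|q|\le|m|+28\rho$. Both claims follow by symmetry.

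(b) By the same symmetry we may assume that $x\ge0$. We claim that
$$2x\,(F(\tilde q)-F(t))\le9\omega^2-\tfrac{32}9x^2. \tag{11}$$

If $q\le t$, then $F(\tilde q)-2q\le F(t)-2t$. For $q\ge-2/3$ this follows from $F'\ge2$. For $q<-2/3$, the left-hand side is at most $-2/5$ and the right-hand side is at least $-1/3$. So the left-hand side of (11) is at most $4x(\omega-x)$, and we conclude using $4x\omega\le9\omega^2+\frac49x^2$.

If $q>t$, then $\tilde q=q$ and $0\le x=\omega-(q-t)\le\omega$. Since $\omega\le1-t$, we have $\frac x{1-q}\le\frac\omega{1-t}$. Clearly also $\frac x{1+q}\le\frac\omega{1+t}$. Therefore
$$x(F(q)-F(t))=(q-t)\Big[\frac x{(1-q)(1-t)}+\frac x{(1+q)(1+t)}\Big]\le(\omega-x)\,\omega F'(t)\le\tfrac{40}9(\omega^2-x^2),$$
which again gives (11).

To finish, combine (8) and (11) with $2xb\le\frac{14}9x^2+\frac9{14}b^2$ for $b=\min\{28\rho,5/2\}$. ∎

### 7.3. The basic inequality

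For $t\in\mathbb R^p$ and $J\subset[p]$, let $\bar J=J\cup\{j:|t_j|>1/2\}$. A vector $w$ in the range of $A$ is called a *certificate* for $(t,J)$ if
$$a_j^\top w=q_j-t_j\quad(j\in\bar J),\qquad|a_j^\top w|\le1/2\quad(j\notin\bar J).$$

**Lemma 3.** *Let $\alpha\ge0$ and $\Omega=\Sigma(I_p+\alpha\Sigma)^{-1}$. In each of the following cases, if $B$ is finite, there is a certificate with $\|w\|_2^2+\alpha\|A^\top w\|_2^2\le B^2$.*

*(a) $\|t\|_\infty\le1/2$ and $B^2=9|J|/(4\kappa_J(\Omega))$.*

*(b) $|J|\le s$, $\sum_jt_j^2\mathbf 1\{|t_j|>1/2\}\le3s/4$ and $B^2=16s/\bar\kappa_s(\Omega)$.*

*Suppose that the $t_j$ are centred Gaussian with variances at most $\varepsilon^2\le1/8$. Then the condition on $t$ fails with probability at most $pe^{-1/(8\varepsilon^2)}$ in case (a), and at most $\frac{2p}{3s}e^{-1/(8\varepsilon^2)}$ in case (b).*

*Proof.* The compact convex set $\{A^\top w:\|w\|_2^2+\alpha\|A^\top w\|_2^2\le B^2\}$ has support function $u\mapsto B(u^\top\Omega u)^{1/2}$. By the separation theorem, it meets the box that defines a certificate as soon as
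$$(q-t)_{\bar J}^\top u_{\bar J}-\tfrac12\|u_{\bar J^c}\|_1\le B(u^\top\Omega u)^{1/2}\qquad\text{for all }u\in\mathbb R^p.$$
The resulting $w$ can then be projected onto the range of $A$.

In case (a), the left-hand side is at most $\frac12(3\|u_J\|_1-\|u_{J^c}\|_1)$, and the definition of $\kappa_J$ applies. In case (b), we have $\sum_{j\in\bar J}(3+2|t_j|)^2\le16s+64\cdot\frac{3s}4=64s$. The left-hand side is thus at most
$$\tfrac12\Big(\sum_{j\in\bar J}(3+2|t_j|)|u_j|-\|u\|_1\Big)\le\tfrac12\big(8\sqrt s\|u\|_2-\|u\|_1\big),$$
and the definition of $\bar\kappa_s$ applies.

For the last claim, we use $\mathbb P(|t_j|>x)\le e^{-x^2/(2\varepsilon^2)}$. Case (a) follows from the union bound. Integrating the tail gives
$$\mathbb E\big[t_j^2\mathbf 1\{|t_j|>1/2\}\big]\le(\tfrac14+2\varepsilon^2)e^{-1/(8\varepsilon^2)}\le\tfrac12e^{-1/(8\varepsilon^2)},$$
and case (b) follows from Markov's inequality. ∎

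Let $\bar F:\mathbb R\to\mathbb R$ be the composition of $F$ with the projection onto $[-\frac12,\frac12]$. It acts on vectors coordinatewise.

**Lemma 4.** *Let $g\in\mathbb R^n$ and $t=A^\top(\zeta-g)$, and let $w$ be a certificate for $(t,J)$. Set $D=\Delta-g+w$ and $G=\theta A\bar F(t)$. For every $b\in\mathbb R^p$, with $v=f-Ab$,*
$$2D^\top(\Delta+v-G)+2\theta\|A^\top D\|_2^2\le4\|b_{J^c}\|_1+9\theta\|A^\top w\|_2^2+\theta d'_\tau.$$

*Proof.* By (6), $x:=A^\top D=t+A^\top w-q$. Thus $x_j=0$ for $j\in\bar J$, and $|x_j|\le2$ otherwise. Since $\Delta+v-G=A(\theta m-\theta\bar F(t)-b)$,
$$2D^\top(\Delta+v-G)\le\theta\sum_{j\notin\bar J}2x_j\big(m_j-F(t_j)\big)+4\|b_{J^c}\|_1.$$
By Lemma 1, we may apply Lemma 2(b) to each $u_j$, $j\notin\bar J$, with $\omega=a_j^\top w$ and $\rho=\rho_j$. It remains to note that $\sum_j\min\{504\rho_j^2,5\}\le d'_\tau$. ∎

### 7.4. Proof of the oracle inequality of Theorem 1

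Write $K=I_n-M=(I_n+2\theta AA^\top)^{-1}$. We use the ridge identity
$$v^\top(I_n+\alpha AA^\top)^{-1}v=\min_{h\in\mathbb R^p}\big\{\|v-Ah\|_2^2+\|h\|_2^2/\alpha\big\}. \tag{12}$$
Fix $\bar\beta$, $\gamma$ and $J$ for which the expression in braces is finite. Set $b=\bar\beta/\lambda$ and $v=f-Ab$. We choose
$$g=M^2\zeta,\qquad t=A^\top(I_n-M^2)\zeta.$$
The $t_j$ are centred Gaussian with variances at most $\varepsilon^2\le1/8$. By Lemma 3 with $\alpha=10\theta$, with probability at least $1-\delta$ there is a certificate such that $\|w\|_2^2+10\theta\|A^\top w\|_2^2\le B^2$. Here $B^2=9|J|/(4\kappa_J(\Sigma_\tau))$ in case (i), and $B^2=16s/\bar\kappa_s(\Sigma_\tau)$ in case (ii).

*Step 1: a deterministic bound.* We have $\|\Delta\|_2^2=\|g-w\|_2^2+2D^\top\Delta-\|D\|_2^2$. Lemma 4 therefore gives
$$\|\Delta\|_2^2\le\|g-w\|_2^2+9\theta\|A^\top w\|_2^2+4\|b_{J^c}\|_1+\theta d'_\tau+2D^\top(G-v)-D^\top K^{-1}D.$$
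The last two terms sum to at most $(G-v)^\top K(G-v)$. Furthermore, $2|g^\top w|\le\|M\zeta\|_2^2+\|Mw\|_2^2$ and $M^2\preceq\theta AA^\top$, so
$$\|g-w\|_2^2\le\|w\|_2^2+\theta\|A^\top w\|_2^2+2\|M\zeta\|_2^2.$$
With $\Psi(\zeta)=K^{1/2}G$, we obtain
$$\|\Delta\|_2^2\le v^\top Kv+4\|b_{J^c}\|_1+B^2+\theta d'_\tau-2v^\top K^{1/2}\Psi+\|\Psi\|_2^2+2\|M\zeta\|_2^2. \tag{13}$$

*Step 2: the random terms.* The map $\Psi$ is odd and Lipschitz, so $\mathbb E\Psi=0$. Almost everywhere,
$$\nabla\Psi=WK^{1/2}(I_n+M),\qquad W=\theta K^{1/2}A\operatorname{diag}(\bar F'(t))A^\top K^{1/2}.$$
Since $0\le\bar F'\le40/9$, we have $0\preceq W\preceq\frac{20}9M$. Also,
$$\|K^{1/2}(I_n+M)\|^2\le\max_{0\le x\le1}(1-x)(1+x)^2=\tfrac{32}{27}.$$
Using $(\frac{20}9)^2\frac{32}{27}\le6$ and $W^2\preceq\|W\|W$, we get
$$\|\nabla\Psi\|_F^2\le6d_\tau,\qquad\|\nabla\Psi\|^2\le6\|M\|^2,\qquad\|(\nabla\Psi)^\top K^{1/2}v\|_2^2\le6\|M\|\,v^\top KMv.$$
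By the third bound and Gaussian concentration, with probability at least $1-\delta$,
$$-2v^\top K^{1/2}\Psi\le2\varepsilon\big(12\|M\|\log(1/\delta)\,v^\top KMv\big)^{1/2}\le\tfrac12v^\top KMv+24\varepsilon^2\|M\|\log(1/\delta). \tag{14}$$
The function $Z=(\|\Psi\|_2^2+2\|M\zeta\|_2^2)^{1/2}$ is $\sqrt8\|M\|$-Lipschitz, and $\mathbb EZ^2\le8\varepsilon^2d_\tau$ by the Poincaré inequality. Hence, with probability at least $1-\delta$,
$$Z^2\le16\varepsilon^2d_\tau+32\varepsilon^2\|M\|^2\log(1/\delta). \tag{15}$$

*Step 3: conclusion.* For $x\ge0$ we have $(1+3x)/(1+2x)^2\le1/(1+x)$. Thus $K+\frac12KM\preceq(I_n+\theta AA^\top)^{-1}$, and (12) gives
$$v^\top Kv+\tfrac12v^\top KMv\le\|v-A\gamma/\lambda\|_2^2+\|\gamma\|_2^2/\tau.$$
We insert this bound, (14) and (15) in (13), and multiply by $\lambda^2$. This proves the claimed inequality for the fixed triple $(\bar\beta,\gamma,J)$, with probability at least $1-3\delta$. The expression in braces is deterministic, so we may pass to the infimum along a minimising sequence. ∎

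*Proof of (3).* The bound involving $\mu_1$ follows from $\Sigma_\tau\succeq\Sigma/(1+10\theta\mu_1)$. For the other one, note that for all $u,h\in\mathbb R^p$,
$$\|u_J\|_1-\tfrac13\|u_{J^c}\|_1\le\Big(\frac{|J|}{\kappa_J(\Sigma)}\Big)^{1/2}\|A(u-h)\|_2+\sqrt p\|h\|_2.$$
By the Cauchy–Schwarz inequality, the square of the right-hand side is at most
$$\Big(\frac{|J|}{\kappa_J(\Sigma)}+10\theta p\Big)\Big(\|A(u-h)\|_2^2+\frac{\|h\|_2^2}{10\theta}\Big).$$
By (12), the minimum of the second factor over $h$ is $u^\top\Sigma_\tau u$. ∎

### 7.5. Proof of Proposition 1

By scaling, we may assume that $\sigma^2=n$. The eigenvalues of $\Sigma$ are $(p+1)/2$, with multiplicity one, and $1/2$. Hence $d_\tau\le1+p\theta^2=2$. Moreover, $\lambda^2\|\beta^\star\|_2^2/\tau=1$, and $\tau\le1$ for large $p$. The first claim follows from Theorem 1(i) with $\delta=1/p$, $\bar\beta=0$, $J=\varnothing$ and $\gamma=\beta^\star$.

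Let $T=p^{1/4}$, and let $\eta_j=\xi_j/\sigma$, which are standard Gaussian. Define $c_p$ by $p\,\mathbb E(\eta_1-c_p)_+=T/4$. Then $c_p\asymp\sqrt{\log p}$, and $\mathbb E(\eta_1-c_p)_+^l\sim l!\,c_p^{-l}\,\mathbb P(\eta_1>c_p)$ for each fixed $l$. The two sums below therefore have variance $O(T)$. By Chebyshev's inequality, with probability tending to one,
$$\sum_{j\le p}(\eta_j-c_p)_+\le T/3,\qquad\sum_{j\le p}(\eta_j-c_p)_+^2\ge T/(4c_p).$$

We work on this event. Let $\hat\beta$ be the lasso with any parameter $\lambda'\ge0$. Its optimality conditions are
$$\frac{\eta_j+\eta_n}{\sqrt2}-\frac12(\hat\beta_j-\beta_j^\star)-\frac12\Big(\sum_l\hat\beta_l-T\Big)\in\lambda'\,\partial|\hat\beta_j|.$$
All the $\beta_j^\star$ are equal, so $(\hat\beta_j)_+=\sqrt2(\eta_j-c')_+$ for some $c'$ that does not depend on $j$. The loss is
$$\ell_n(\hat\beta,\beta^\star)=\tfrac12\|\hat\beta-\beta^\star\|_2^2+\tfrac12\Big(\sum_j\hat\beta_j-T\Big)^2.$$
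If $\sum_j\hat\beta_j<T/2$, the loss is at least $T^2/8$. Otherwise $\sum_j(\eta_j-c')_+\ge T/\sqrt8>T/3$, so that $c'<c_p$ and $\|\hat\beta\|_2^2\ge T/(2c_p)$. Since $\|\beta^\star\|_2\to0$, the second claim follows. ∎

### 7.6. Proofs of the lower bounds

*Proof of Theorem 2.* The variables $\zeta_i/\varepsilon$ are centred and orthonormal in $L^2$. Bessel's inequality, Gaussian integration by parts and Lemma 1 give
$$\mathbb E\|\Delta-\mathbb E\Delta\|_2^2\ge\varepsilon^{-2}\|\mathbb E[\Delta\zeta^\top]\|_F^2=\varepsilon^2\|\mathbb EH(z)\|_F^2\ge\varepsilon^2\|M_\nu\|_F^2.$$
Finally, $M_\nu\succeq\frac\nu{2\theta}M$ because $\nu\le2\theta$. ∎

*Proof of Proposition 2.* Put $L=N\theta\ge4$, $\eta=L^{-1/2}$ and $c=2^{-8}$. Take $\beta^\star=\lambda Le_1$ and $a_1=\sqrt{1-\eta^2}\,e_1+\eta e_2$. The remaining columns are $N$ copies of $(e_1+\sqrt{15}e_3)/4$ and $N$ copies of $(e_1-\sqrt{15}e_3)/4$. Since $|(Au)_1|\ge\frac14(3|u_1|-\|u_{\{1\}^c}\|_1)$, we have $\kappa_{\{1\}}(\Sigma)\ge9/16$.

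By symmetry, $(m_j,q_j)$ takes one value $(m',q')$ on the first group of copies and one value $(m'',q'')$ on the second. Thus
$$\Delta_1=\sqrt{1-\eta^2}(\theta m_1-L)+\tfrac L4(m'+m''),\qquad\Delta_2=\eta(\theta m_1-L),\qquad\Delta_3=\tfrac{\sqrt{15}L}4(m'-m'').$$
Suppose that $\zeta_2\le1/2$ and $\|\Delta\|_2\le c\sqrt L$. Then $|\theta m_1-L|\le cL$, $|m'+m''|\le6c$ and $|m'-m''|\le c$. Hence $m_1\ge N/2$ and $|m'|,|m''|\le4c$.

For $j\ge2$, the matrix $A_{-j}$ contains $N-1$ copies of $a_j$, so $\rho_j\le(1+\theta)/(N-1)\le c$. Lemma 2(a) then gives $q_1\ge3/4$ and $|q'|,|q''|\le16c$.

Let $r=\zeta-\Delta$. By (6), $|r_1|=2|q'+q''|\le1/4$ and $\eta r_2=q_1-\sqrt{1-\eta^2}\,r_1\ge1/2$. It follows that $\Delta_2\le1/2-\sqrt L/2\le-\sqrt L/4$, which is a contradiction. On the event $\{\zeta_2\le1/2\}$, the loss is therefore at least $c^2\lambda^2L=c^2N\tau\ge2^{-18}p\tau$. This event has probability at least $1-e^{-1/(8\varepsilon^2)}$. ∎

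### 7.7. Proofs of the results in the sparsity scenario

*Proof of Theorem 3.* Write $\bar\kappa=\bar\kappa_s(\Sigma)$. We may assume that $\bar\kappa>0$, and we have $\bar\kappa\le1$ and $\varepsilon^2\le1/(8L_s)$. Let $J$ be the support of $\beta^\star$ and let $b=\beta^\star/\lambda$, so that $v=0$. This time we choose
$$g=M\zeta,\qquad t=A^\top K\zeta.$$
By Lemma 3(b) with $\alpha=0$, with probability at least $1-2/(3e)\ge3/4$ there is a certificate with $\|w\|_2^2\le16s/\bar\kappa$.

Since $g=2\theta At$, we have $\Xi:=G-g=\theta A(\bar F(t)-2t)$. Moreover, $\Delta-G=D-w-\Xi$. Lemma 4 thus reads
$$2\|D\|_2^2+2\theta\|A^\top D\|_2^2\le2D^\top w+2D^\top\Xi+9\theta\|A^\top w\|_2^2+\theta d'_\tau.$$
We use $2D^\top w\le\|D\|_2^2+\|w\|_2^2$ and $2D^\top\Xi\le\frac12D^\top K^{-1}D+2\Xi^\top K\Xi$ to get
$$\tfrac12D^\top K^{-1}D\le(1+9\theta\mu_1)\|w\|_2^2+2\Xi^\top K\Xi+\theta d'_\tau.$$
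As $D$ lies in the range of $A$, we have $D^\top K^{-1}D\ge(1+2\theta\mu_k)\|D\|_2^2$. Therefore
$$\|D\|_2^2\le9\Gamma_\tau\|w\|_2^2+4\Xi^\top K\Xi+2\theta d'_\tau. \tag{16}$$

Let $\chi_j=\bar F'(t_j)-2$. The ratio $(F'(x)-2)/x^2$ increases on $(0,\frac12]$ and equals $88/9$ at $\frac12$, while $\bar F'=0$ outside $[-\frac12,\frac12]$. Hence $|\chi_j|\le10t_j^2$ and $\mathbb E\chi_j^2\le300\varepsilon^4$. The map $\zeta\mapsto K^{1/2}\Xi$ is odd, so the Poincaré inequality and $K\preceq I_n$ give
$$\mathbb E\,\Xi^\top K\Xi\le\varepsilon^2\theta^2\,\mathbb E\big\|K^{1/2}A\operatorname{diag}(\chi)A^\top K^{1/2}\big\|_F^2=\varepsilon^2\theta^2\sum_{j,l}\mathbb E[\chi_j\chi_l](a_j^\top Ka_l)^2\le75\varepsilon^6d_\tau.$$
The last step uses $\|2\theta A^\top KA\|_F^2=d_\tau$.

Set $Z=\|\Delta-M\zeta\|_2$, so that $Z\le\|D\|_2+\|w\|_2$. By (16), Markov's inequality and $\theta\le1/8$, with probability at least $1/2$,
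$$Z^2\le z_0^2:=C\big(\Gamma_\tau s/\bar\kappa+(\varepsilon^6+\theta)d_\tau\big).$$
By Lemma 1, $\|H-M\|\le1$. Thus $Z$ is a 1-Lipschitz function of $\zeta$, and $\operatorname{Var}Z\le\varepsilon^2$. Chebyshev's inequality then gives $\mathbb EZ\le z_0+\sqrt2\varepsilon$, whence $\mathbb EZ^2\le2z_0^2+5\varepsilon^2$. Since $\varepsilon^2\le\Gamma_\tau s/\bar\kappa$, the theorem follows on multiplying by $\lambda^2$. ∎

*Proof of Corollary 1.* Regularity gives $\operatorname{Tr}\Sigma\ge p/c_0$ and $\mu_1\le c_0(1+p/k)\le2c_0p/k$. Hence
$$\frac{(2\theta p/c_0)^2}{k(1+4c_0\theta p/k)^2}\le\frac{(\operatorname{Tr}M)^2}k\le d_\tau\le k\min\{1,4c_0\theta p/k\}^2,$$
so that $d_\tau\asymp\min\{k,\theta^2p^2/k\}$. For $\tau\le\sigma^2/n$, we also have $\Gamma_\tau\le c_0$. Since $\mathbb E\|M\xi\|_2^2=\sigma^2d_\tau$, Theorem 3 gives the upper bound in (5).

Write the supremum in (5) as $\lambda^2R^2$. In view of Theorem 2, the lower bound follows if $R\ge1$. To prove this, we adapt the large-signal argument that Bellec (2018) gave for the lasso. Averaging over random signs shows that some $h\in\{-1,0,1\}^p$, with support $J$ of size $s$, satisfies $\|Ah\|_2^2\le s$. Take $\beta^\star=\lambda Th$ with $T>0$, and let $x=\theta m-Th$, so that $Ax=\Delta$. By regularity,
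$$Ts-\|\theta m\|_1\le\|x_J\|_1-\|x_{J^c}\|_1\le2\sqrt s\|x\|_2-\|x\|_1\le2\sqrt{c_0s}\,\|\Delta\|_2.$$
By (6) and Lemma 2(a), $(\zeta-\Delta)^\top(f+\Delta)=\theta q^\top m\ge\|\theta m\|_1-p\theta$. Since $(\zeta-\Delta)^\top\Delta\le\|\zeta\|_2^2/4$, taking expectations yields
$$RT\sqrt s\ge\mathbb E\big[(\zeta-\Delta)^\top f\big]\ge Ts-2\sqrt{c_0s}\,R-p\theta-n\varepsilon^2/4.$$
Letting $T\to\infty$ gives $R\ge1$, and (5) is proved.

Finally, $d_\tau\asymp\min\{k,\ sL_s(\tau/\tau^*)^2\}$, which proves (i) for $\tau\le\sigma^2/n$. The assumption $sL_s=o(k)$ implies $s/p\to0$, so that $n\tau^*/\sigma^2\le8L_s^{3/2}\sqrt{s/p}\to0$. At $\tau=\sigma^2/n$, we therefore have $\|M_\nu\|_F^2/(sL_s)\to\infty$. As $\|M_\nu\|_F$ increases with $\tau$, Theorem 2 excludes all higher temperatures as well.

Under the assumptions of (ii), we have $sL_s=o(d_\tau)$ and $L_s\to\infty$. The right-hand side of Theorem 3 is then $o(\sigma^2d_\tau/n)$, and (ii) follows from the triangle inequality in $L^2$. ∎

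## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46, 3603–3642.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018.

Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45, 39–76.

Dalalyan, A. S., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Ann. Statist.* 46, 2452–2478. arXiv:1611.08483.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

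Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2302–2329.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2024). Mean field approximations via log-concavity. *Int. Math. Res. Not.* arXiv:2206.01260.

Luu, T. D., Fadili, J. and Chesneau, C. (2020). Sharp oracle inequalities for low-complexity priors. *Ann. Inst. Statist. Math.* 72. arXiv:1702.03166.

Michoel, T. (2018). Analytic solution and stationary phase approximation for the Bayesian lasso and elastic net. *Adv. Neural Inf. Process. Syst.* 31. arXiv:1709.08535.

Mukherjee, S. and Sen, S. (2022). Variational inference in high-dimensional linear regression. *J. Mach. Learn. Res.* 23. arXiv:2104.12232.

Park, T. and Casella, G. (2008). The Bayesian lasso. *J. Amer. Statist. Assoc.* 103, 681–686.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

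Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99, 879–898.
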